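\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SL}{SL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}

\title{Sperner's Theorem for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Erd\H{o}s deduced the Littlewood-Offord inequality from Sperner's theorem, by which $n$ independent uniform signs land in a given antichain of $\{-1,1\}^n$ with probability $O(1/\sqrt n)$.
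Rao extended the Littlewood-Offord inequality to unbiased signs $f_1(Y_1),\ldots,f_n(Y_n)$ read from a finite stationary reversible Markov chain with absolute spectral gap $1-\lambda$, at the cost of a factor $1/(1-\lambda)$.
We ask whether Sperner's theorem extends to the same setting.
We show that it does, with no dependence on the number of states, but that the best constant is $\exp(\Theta(1/(1-\lambda)))$ as $\lambda\to1$.
For the upper bound we prove that, with high probability, a random set of linearly many of the signs is exactly uniform given all the others.
Without reversibility, Sperner's bound holds when $\lambda<1/2$, while for some fixed $\lambda<1$ an antichain can have probability $0.9$ for every large $n$.
\end{abstract}

\maketitle

\section{Introduction}

Order $\{-1,1\}^n$ coordinatewise, and call a set $\cA\subseteq\{-1,1\}^n$ an antichain if no two distinct elements of $\cA$ are comparable.
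For a random sign vector $X=(X_1,\ldots,X_n)$, we are interested in how large the probability
\begin{equation}\label{eq:main}
\Pr[X\in\cA]
\end{equation}
can be.
When $X$ is uniform, Sperner's theorem~\cite{S28} gives the answer $\binom{n}{\lfloor n/2\rfloor}/2^n=\Theta(1/\sqrt n)$.
Erd\H{o}s~\cite{E45} solved the scalar Littlewood-Offord problem by observing that if $v_1,\ldots,v_n\ge1$, then the vectors $x$ for which $x_1v_1+\cdots+x_nv_n$ lies in a given open interval of length $2$ form an antichain.
Linearity plays no part in this observation.
A bound on Eq.~\eqref{eq:main} gives anti-concentration for every function that grows by a definite amount whenever a sign is raised.

Bounds on Eq.~\eqref{eq:main} are also known when the $X_i$ are independent but biased.
Aizenman, Germinet, Klein and Warzel~\cite{AGKW09} proved one and applied it to nonlinear monotone functions.
Yehuda and Yehudayoff~\cite{YY25} showed that under a product measure, no antichain is more likely than the most likely layer $\{x: x_1+\cdots+x_n=k\}$.

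For signs that come from a Markov chain, the anti-concentration results that we know of concern sums.
Rao~\cite{R19} proved a Littlewood-Offord inequality by Fourier analysis.
For expander walks there are also finer results on unweighted sums and symmetric functions~\cite{CPT21,GV22,CP24}.
In this paper we ask whether the combinatorial theorem behind the Littlewood-Offord inequality also holds for Markov chains.
We use the setting of~\cite{R19}, except that we state reversibility separately wherever it is assumed.

\begin{setting}\label{setting}
The sequence $Y_1,Y_2,\ldots$ is a stationary Markov chain on $[N]$ with transition matrix $A$ and stationary distribution $\mu$.
With $(E_\mu)_{ij}=\mu_j$, the number $\lambda\in(0,1)$ satisfies
\[
\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}\le\lambda .
\]
The functions $f_1,\ldots,f_n:[N]\to\{-1,1\}$ have mean zero under $\mu$, and $X_i=f_i(Y_i)$.
\end{setting}

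Rao showed that for a reversible chain and scalars $v_i\geq 1$, the sum $X_1v_1+\cdots+X_nv_n$ lies in a given interval of length $2$ with probability at most
\begin{equation}\label{eq:rao}
\frac{C}{(1-\lambda)\sqrt n}.
\end{equation}
Our first theorem gives the same decay in $n$ for all antichains.

\begin{theorem}\label{thm:sperner}
In Setting~\ref{setting}, suppose that the chain is reversible.
Then every antichain $\cA\subseteq\{-1,1\}^n$ satisfies
\[
\Pr[X\in\cA]\le\frac{e^{C/(1-\lambda)}}{\sqrt n},
\]
where $C$ is a universal constant.
\end{theorem}

The constant is exponentially larger than the one in Eq.~\eqref{eq:rao}, and this cannot be avoided.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property.
For every $\lambda\in(1-c,1)$ and every $n\ge e^{1/(1-\lambda)}$, there are a reversible chain and functions $f_1,\ldots,f_n$ as in Setting~\ref{setting}, and an antichain $\cA$, such that
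\[
\Pr[X\in\cA]\ge\frac{e^{c/(1-\lambda)}}{\sqrt n}.
\]
\end{theorem}

Every layer obeys Eq.~\eqref{eq:rao}.
So, in contrast with product measures, an antichain can be more likely than every layer by a factor exponential in the relaxation time.

We obtain Theorem~\ref{thm:sperner} from the following structural result, which writes the law of $X$ as a mixture of uniform distributions on subcubes, nearly all of linear dimension.

\begin{theorem}\label{thm:cube}
In Setting~\ref{setting}, suppose that the chain is reversible, and let $\delta=e^{-C/(1-\lambda)}$ for a large enough universal constant $C$.
Then $X$ can be coupled with a random set $S\subseteq[n]$ so that
\begin{enumerate}[(i)]
\item conditioned on $S$ and $(X_i)_{i\notin S}$, the signs $(X_i)_{i\in S}$ are independent and uniform;
\item $\Pr[|S|\le\delta n]\le3e^{-\delta n}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower}, the value of $\delta$ is optimal as $\lambda\to1$, apart from the choice of $C$.
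Theorem~\ref{thm:cube} also transfers other bounds whose hypotheses pass to subcubes.
Here are two examples, based on Kleitman's theorem~\cite{K70} and on the bound for antichain codes of Gunby, He, Narayanan and Spiro~\cite{GHNS22}.

\begin{corollary}\label{cor}
In Setting~\ref{setting}, suppose that the chain is reversible.
\begin{enumerate}[(a)]
\item If $v_1,\ldots,v_n$ have norm at least $1$ in an arbitrary normed space, then $\sum_iX_iv_i$ lies in a given open unit ball with probability at most $e^{C/(1-\lambda)}/\sqrt n$, for a universal constant $C$.
\item If $r\geq1$ is an integer and $\cA$ is an antichain with minimum Hamming distance at least $2r+1$, then $\Pr[X\in\cA]\le e^{C_r/(1-\lambda)}n^{-r-1/2}$, where $C_r$ depends only on $r$.
\end{enumerate}
\end{corollary}

Finally, we consider the role of reversibility.
The proof of Eq.~\eqref{eq:rao} in~\cite{R19} uses only the bound on the operator norm, and applies unchanged to non-reversible chains.
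For antichains, reversibility matters.

\begin{theorem}\label{thm:nonrev}
Consider Setting~\ref{setting} without the assumption of reversibility.
\begin{enumerate}[(a)]
\item If $\lambda<1/2$, then (i) and (ii) of Theorem~\ref{thm:cube} hold for some $\delta>0$ depending only on $\lambda$, and $\Pr[X\in\cA]\le4/\sqrt{\delta n}$ for every antichain $\cA$.
\item There is a universal $\lambda_0<1$ such that for every large enough $n$, there are a chain on $n^{O(1)}$ states with $\lambda=\lambda_0$, functions $f_1,\ldots,f_n$, and an antichain $\cA$ with $\Pr[X\in\cA]\ge0.9$.
\end{enumerate}
\end{theorem}

The usual way to find independence in a Markov chain is to condition on every other state.
This does not prove Theorem~\ref{thm:cube}: on a $d$-regular graph of large girth, $Y_{i-1}$ and $Y_{i+1}$ determine $Y_i$ unless the walk backtracks, which happens with probability $1/d$.
We instead follow an observer who learns only a bounded number of bits per step.
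If a step greatly spreads out the observer's conditional distribution of the state, then it adds a large amount of entropy, and this cannot happen often.
If it does not, then by reversibility the walk may as well have backtracked, as far as the observer can tell.
Lemma~\ref{lem:key} combines the two cases into one inequality.

Extracting a Bernoulli component in order to apply Sperner's theorem is an idea of Kolmogorov and Rogozin for independent variables; see~\cite{AGKW09}.
An $L_{1+\eps}$ norm was used to track the entropy of a random walk in~\cite{DMOZ23}.
Our two constructions borrow the union bound over diverging paths from the analysis of random trellis codes~\cite{V67}.

\subsection{Future Work}

For non-reversible chains, Theorem~\ref{thm:nonrev} places the value of $\lambda$ at which Sperner's bound stops holding in $[1/2,1)$, and we do not know what it is.
Both of our constructions use functions $f_i$ that vary with $i$, as the setting of~\cite{R19} allows.
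We do not determine the best dependence on $\lambda$ when $f_1=\cdots=f_n$.

\section{Preliminaries}

We assume that $\mu$ has full support, and write $\gamma=1-\lambda$.
For functions on the state space, $\E_\mu$ denotes the mean, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$.
The adjoint $A^*$ is the transition matrix of the time-reversed chain, so the chain is reversible exactly when $A^*=A$.
By Jensen's inequality, $\E_\mu[(A^*g)^p]\le\E_\mu[g^p]$ for $g\ge0$ and $p\ge1$.
If an event $\mathcal E$ is determined by $Y_1,\ldots,Y_i$ and by randomness independent of the chain, and $g(z)=\Pr[\mathcal E\mid Y_i=z]$, then
\begin{equation}\label{eq:markov}
\Pr[\mathcal E\mid Y_{i+1}=z]=(A^*g)(z).
\end{equation}

An antichain meets each subcube in an antichain, and $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le1/\sqrt k$.
Thus, whenever (i) and (ii) of Theorem~\ref{thm:cube} hold, Sperner's theorem gives
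\begin{equation}\label{eq:transfer}
\Pr[X\in\cA]\le\frac1{\sqrt{\delta n}}+3e^{-\delta n}\le\frac4{\sqrt{\delta n}}.
\end{equation}

The two remaining tools are needed only for the constructions.
The first is a consequence of the Hoeffding inequality of Le\'on and Perron~\cite{LP04}.

\begin{theorem}\label{thm:hoeffding}
For a reversible chain as in Setting~\ref{setting}, a function $\phi:[N]\to[0,1]$, an integer $L\geq1$ and $t>0$,
\[
\Pr\Big[\sum_{i=1}^L\phi(Y_i)\ge L(\E_\mu[\phi]+t)\Big]\le e^{-\gamma t^2L}.
\]
\end{theorem}

The second supplies expanders of large girth.
We derive it from a theorem of Bourgain and Gamburd~\cite{BG08} in Appendix~\ref{app}.

\begin{lemma}\label{lem:group}
There are universal constants $\kappa\in(0,1)$ and $C$ such that for all integers $D,L\ge2$, there are a group $G$ of even order at most $D^{CL}$ and elements $a_1,b_1,\ldots,a_D,b_D\in G$ with the following properties.
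\begin{enumerate}[(i)]
\item No nonempty reduced word of length at most $L$ in the letters $a_j^{\pm1},b_j^{\pm1}$, $j\in[D]$, evaluates to the identity.
\item For each $j$, the operator $(B_j\phi)(z)=\frac14\sum_{s\in\{a_j^{\pm1},b_j^{\pm1}\}}\phi(zs)$ has norm at most $1-\kappa$ on the mean-zero functions in $L_2(G)$.
\end{enumerate}
\end{lemma}

\section{Sperner's Theorem for Chains with a Large Spectral Gap}\label{sec:warm}

We begin with the easier case $\lambda<1/2$.
The set $S$ is produced by a procedure that we will use again for reversible chains, so we describe it in general.

Let $m=\lfloor n/2\rfloor$, and fix functions $q_1,\ldots,q_m:[N]\to[0,1]$.
The procedure runs for $m$ rounds and keeps a \emph{record}.
The record $H_0$ is empty, and $H_j$ is obtained from $H_{j-1}$ by appending a triple
\[
(X_{2j-1},\xi_j,W_j)\in\{-1,1\}\times\{0,1\}\times\{-1,1,*\}.
\]
Here $\xi_j$ is a fresh coin that equals $1$ with probability $q_j(Y_{2j-1})$.
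The symbol $W_j$ is either $X_{2j}$ or $*$, and in the second case we say that $X_{2j}$ is \emph{erased}.

To specify when to erase, define for each possible value $h$ of $H_{j-1}$
\begin{align*}
g_h(z)&=\Pr[H_{j-1}=h\mid Y_{2j-1}=z],\\
g_{h,a,b}(z)&=\Pr[H_{j-1}=h,\ X_{2j-1}=a,\ \xi_j=b\mid Y_{2j-1}=z].
\end{align*}
Fix $h,a,b$, write $g=g_{h,a,b}$, and for $\sigma=\pm1$ let
\[
g^\sigma=A^*\big(\one_{\{f_{2j}=\sigma\}}\,A^*g\big).
\]
By Eq.~\eqref{eq:markov}, $g^\sigma(z)$ is the probability of seeing $h,a,b$ and $X_{2j}=\sigma$, given $Y_{2j+1}=z$.
When all of this happens, we erase $X_{2j}$ with probability $\min(g^{+}(z),g^{-}(z))/g^\sigma(z)$, using fresh randomness.
The functions associated with the three possible values of $H_j$ are then
\[
g_{(h,a,b,*)}=2\min(g^+,g^-),\qquad g_{(h,a,b,\sigma)}=g^\sigma-\min(g^+,g^-).
\]
Let $F_j=\diag(f_{2j})$.
Since $g^+-g^-=A^*F_jA^*g$ and $g^++g^-=(A^*)^2g$, for all $p\ge1$ we have
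\begin{equation}\label{eq:children}
g_{(h,a,b,1)}^p+g_{(h,a,b,-1)}^p=|A^*F_jA^*g|^p,\qquad \E_\mu\big[g_{(h,a,b,*)}^p\big]\le\E_\mu[g^p].
\end{equation}
Let $S=\{2j:W_j=*\}$, and let $k(h)$ be the number of stars in a record $h$.

\begin{claim}\label{claim:uniform}
The set $S$ satisfies (i) of Theorem~\ref{thm:cube}.
\end{claim}

\begin{proof}
We show by induction on $j$ that for every record $h$ of $j$ rounds and every $x\in\{-1,1\}^{k(h)}$,
\[
\Pr[H_j=h\text{ and the erased signs are }x\mid Y_{2j+1}=z]=2^{-k(h)}g_h(z).
\]
This is trivial for $j=0$.
Suppose that it holds for a record $h$ of $j-1$ rounds.
By Eq.~\eqref{eq:markov}, the probability of $h,x,a,b$ and $X_{2j}=\sigma$, given $Y_{2j+1}=z$, is $2^{-k(h)}g^\sigma(z)$.
The part of this on which $X_{2j}$ is erased is $2^{-k(h)-1}g_{(h,a,b,*)}(z)$, and the rest is $2^{-k(h)}g_{(h,a,b,\sigma)}(z)$.
This completes the induction.

So the erased signs are uniform given $H_m$ and $Y_{2m+1}$.
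These two variables determine $S$ and $(X_i)_{i\notin S}$.
\end{proof}

It remains to show that many signs are erased.

\begin{proof}[Proof of Theorem~\ref{thm:nonrev}(a)]
We first check that $\|A^*F_jA^*\|\le\lambda$.
Let $J=E_\mu+\lambda(I-E_\mu)$ and $Q=E_\mu+(A^*-E_\mu)/\lambda$, so that $A^*=QJ=JQ$ and $\|Q\|\le1$.
The operator $JF_jJ$ sends the orthonormal vectors $\one$ and $f_{2j}$ to $\lambda f_{2j}$ and $\lambda\one$.
It preserves their orthogonal complement and equals $\lambda^2F_j$ there.
Hence $\|A^*F_jA^*\|\le\|JF_jJ\|\le\lambda$.

Run the procedure with all $q_j=0$, so that only records with every $\xi_j=0$ occur, and let $\theta\in(0,1)$.
We have $\sum_ag_{h,a,0}^2=g_h^2$.
By Eq.~\eqref{eq:children} and induction, the sums over such records of $m$ rounds satisfy
\[
\sum_h\theta^{k(h)}\E_\mu[g_h^2]\le(\lambda^2+\theta)^m,\qquad\sum_h\theta^{k(h)}=(4+2\theta)^m.
\]
Since $\Pr[H_m=h]=\E_\mu[g_h]$, the Cauchy-Schwarz inequality gives
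\[
\E\big[\theta^{|S|}\big]\le\big((4+2\theta)(\lambda^2+\theta)\big)^{m/2}.
\]
As $\lambda<1/2$, we can choose $\theta$ so that the base is less than $1$.
Markov's inequality now gives (ii) for a small enough $\delta$, and Eq.~\eqref{eq:transfer} gives the bound for antichains.
\end{proof}

\section{Sperner's Theorem for Reversible Markov Chains}\label{sec:main}

In this section $A^*=A$, and we replace $L_2$ by $L_{1+\eps}$.
The cost of summing over records then drops to a factor $1+O(\eps)$ per round.
To overcome it, we need $AF_jA$ to contract by a large multiple of $\eps$.
The next lemma gives such a contraction at the states from which the next sign is uncertain.

\begin{lemma}\label{lem:key}
Let $M\ge1$, $\eps=e^{-11M}$, $\eta=M\eps$ and $p=1+\eps$.
Let $A$ be reversible with respect to $\mu$, let $f:[N]\to\{-1,1\}$, and put $F=\diag(f)$ and $q=1-|Af|$.
Then for every $g\ge0$,
\[
\E_\mu\big[|AFAg|^p\big]\le\E_\mu\big[(1+\eps-\eta q)\,g^p\big].
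\]
\end{lemma}

\begin{proof}
Let $K=e^{5M}$.
The parameters satisfy
\begin{equation}\label{eq:params}
K^{-p}\ge K^{-2}\ge\eta,\qquad pK^{-\eps}\le e^{\eps-5\eta}\le e^{-4\eta}\le1-2\eta.
\end{equation}
Let $u=Ag$, and define
\[
b(z)=\sum_{y:\,u(y)<g(z)/K}A_{zy}.
\]
We prove one estimate that is useful where $b$ is large, and another that is useful where $b$ is small.

For $s,t\ge0$ let $\Delta(s,t)=s^p-pst^\eps+\eps t^p$, which is non-negative by Young's inequality.
If $t<s/K$, then $\Delta(s,t)\ge2\eta s^p$ by Eq.~\eqref{eq:params}.
Reversibility gives $\langle g,A(u^\eps)\rangle=\E_\mu[u^p]$, and therefore
\begin{equation}\label{eq:spread}
\E_\mu[g^p]-\E_\mu[u^p]=\sum_{z,y}\mu_zA_{zy}\,\Delta(g(z),u(y))\ge2\eta\,\E_\mu[b\,g^p].
\end{equation}

Next, let $g^\sigma=A(\one_{\{f=\sigma\}}u)$ and $r=2\min(g^+,g^-)$.
A step from $z$ lands in each of the sets $\{f=\sigma\}$ with probability at least $q(z)/2$.
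Discarding the states counted in $b(z)$ shows that $g^\sigma\ge(q/2-b)_+\,g/K$ for both $\sigma$, and so $r\ge(q-2b)_+\,g/K$.
By Bernoulli's inequality, $(t_+)^p\ge t-\eps$ for all real $t$.
With Eq.~\eqref{eq:params}, this gives
\begin{equation}\label{eq:back}
r^p\ge\eta\,(q-2b-\eps)\,g^p.
\end{equation}

Finally, $|AFAg|+r=Au$, so $|AFAg|^p\le(Au)^p-r^p$.
By Jensen's inequality and Eqs.~\eqref{eq:spread} and~\eqref{eq:back},
\[
\E_\mu\big[|AFAg|^p\big]\le\E_\mu[u^p]-\E_\mu[r^p]\le\E_\mu\big[\big(1-2\eta b-\eta(q-2b-\eps)\big)g^p\big].
\]
The terms in $b$ cancel, and $\eta\eps\le\eps$.
\end{proof}

We run the procedure of Section~\ref{sec:warm} with $q_j=1-|Af_{2j}|$.
Let $t(h)$ be the number of coins $\xi_j$ that equal $1$ in the record $h$.
The spectral gap enters only through the following claim.

\begin{claim}\label{claim:coins}
$\Pr[t(H_m)\le\gamma m/8]\le e^{-\gamma^2m/8}$.
\end{claim}

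\begin{proof}
Let $U_j=\diag(1-\gamma q_j/2)$.
The coins are independent given the chain, and $A\one=\one$, so
\[
\E\big[(1-\gamma/2)^{t(H_m)}\big]=\big\langle\one,(AU_1A)(AU_2A)\cdots(AU_mA)\one\big\rangle.
\]
Each $AU_jA$ is positive semidefinite.
Write a unit vector as $\phi=a\one+\phi_0$ with $\E_\mu[\phi_0]=0$.
We have $\E_\mu[q_j]\ge1-\|Af_{2j}\|\ge\gamma$, and $(A\phi)^2\ge a^2/2-(A\phi_0)^2$ pointwise.
Hence
\[
\langle\phi,AU_jA\phi\rangle=\|A\phi\|^2-\frac\gamma2\E_\mu\big[q_j(A\phi)^2\big]\le1-\gamma\|\phi_0\|^2-\frac\gamma2\Big(\frac{\gamma a^2}2-\|\phi_0\|^2\Big)\le1-\frac{\gamma^2}4.
\]
The expectation above is therefore at most $e^{-\gamma^2m/4}$.
Since $1-\gamma/2\ge e^{-\gamma}$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Part (i) is Claim~\ref{claim:uniform}.
For (ii), take $M=144/\gamma$ in Lemma~\ref{lem:key}, and define
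\[
\Psi_j=\sum_h\eps^{k(h)}(1+\eta)^{t(h)}\,\E_\mu[g_h^p],
\]
where the sum is over the $12^j$ records of $j$ rounds.
Fix a record $h$ of $j-1$ rounds.
By Eq.~\eqref{eq:children} and Lemma~\ref{lem:key}, for all $a$ and $b$,
\[
\E_\mu\big[g_{(h,a,b,1)}^p+g_{(h,a,b,-1)}^p+\eps\,g_{(h,a,b,*)}^p\big]\le\E_\mu\big[(1+2\eps-\eta q_j)\,g_{h,a,b}^p\big].
\]
Moreover,
\[
\sum_{a,b}(1+\eta)^bg_{h,a,b}^p=\big((1-q_j)^p+(1+\eta)q_j^p\big)g_h^p\le(1+\eta q_j)\,g_h^p.
\]
Since $(1+2\eps-\eta q_j)(1+\eta q_j)\le1+4\eps$, we get $\Psi_j\le(1+4\eps)\Psi_{j-1}$.
As $\Psi_0=1$, it follows that $\Psi_m\le e^{4\eps m}$.

Let $\mathcal B$ be the set of records of $m$ rounds with $k(h)\le\eps^2m$ and $t(h)\ge\gamma m/8$.
For $h\in\mathcal B$ we have $\eps^{k(h)}\ge e^{-\eps m}$ and $(1+\eta)^{t(h)}\ge e^{\eta\gamma m/16}=e^{9\eps m}$.
Thus
\[
\sum_{h\in\mathcal B}\E_\mu[g_h^p]\le e^{-8\eps m}\Psi_m\le e^{-4\eps m}.
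\]
Every $s\ge0$ satisfies $s\le e^{-3m}+e^{3\eps m}s^p$, and so
\[
\Pr[H_m\in\mathcal B]=\sum_{h\in\mathcal B}\E_\mu[g_h]\le12^me^{-3m}+e^{-\eps m}\le2e^{-\eps m}.
\]
Since $\eps\le\gamma^2/8$, Claim~\ref{claim:coins} now gives $\Pr[|S|\le\eps^2m]\le3e^{-\eps m}$.
For $n\ge2$ we have $m\ge n/3$, so (ii) holds for every $\delta\le\eps^2/3=e^{-3168/\gamma}/3$.
For $n=1$ it is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sperner} and Corollary~\ref{cor}]
Theorem~\ref{thm:sperner} follows from Theorem~\ref{thm:cube} and Eq.~\eqref{eq:transfer}.
For the corollary, condition on $S$ and $(X_i)_{i\notin S}$, and let $k=|S|$.
Kleitman~\cite{K70} showed that an open unit ball contains at most $\binom{k}{\lfloor k/2\rfloor}$ of the $2^k$ signed sums of $k$ vectors of norm at least $1$.
So (a) follows as in Eq.~\eqref{eq:transfer}.
By~\cite[Theorem 1.1]{GHNS22}, an antichain in $\{-1,1\}^k$ with minimum distance at least $2r+1$ has $O_r(2^kk^{-r-1/2})$ elements.
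So the probability in (b) is $O_r((\delta n)^{-r-1/2})+3e^{-\delta n}=O_r((\delta n)^{-r-1/2})$.
\end{proof}

\section{The Dependence on the Spectral Gap}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.
Our chain spends most of its time bouncing between a vertex and a pendant leaf.
About once every $R$ steps it moves through a graph of large girth and of degree exponential in $R$, so that for exponentially long it does not backtrack in that graph.
The signs seen while it bounces identify its route.
The only remaining freedom is in the timing of the moves, and we arrange that a change of timing always raises one sign and lowers another.

Throughout, $R$ is a sufficiently large integer, and
\[
L=6R^5,\qquad n_0=\lceil e^{R/10^4}\rceil,\qquad D=n_0^3.
\]
Consider the path on the $18$ \emph{types} $-9,\ldots,-1,1,\ldots,9$, in this order, with a loop added at each of $-1$ and $1$.
The edges $\{8,9\}$ and $\{-8,-9\}$ are \emph{slow} and have weight $R$.
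The other $17$ edges, including the loops, are \emph{fast} and have weight $1$.
Counting a loop once, the weighted degrees sum to $Z=4R+32$.

Apply Lemma~\ref{lem:group} with $17D$ pairs of elements and word length $2L+2$, so that $|G|\le e^{O(R^6)}$.
Give each fast edge its own $D$ pairs, and hence its own symmetric set of $4D$ letters.
The states of the chain are the pairs $(z,\tau)$, where $z\in G$ and $\tau$ is a type.
In one step, the chain picks an edge at $\tau$ with probability proportional to its weight and crosses it.
If the edge is fast, it also multiplies $z$ on the right by a uniformly random letter of that edge.
This chain is reversible, with $\mu(z,\tau)=\deg(\tau)/(Z|G|)$.
We call states of type $\pm8$ \emph{hubs}, and states of type $\pm9$ \emph{leaves}.

\begin{claim}\label{claim:gap}
$\|A-E_\mu\|\le1-c_1/R$ for a universal constant $c_1\in(0,1]$.
\end{claim}

\begin{proof}
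The mean-zero functions split into two orthogonal $A$-invariant subspaces: those with mean zero on each type, and those that depend only on the type.
Since $A$ is self-adjoint, it suffices to bound $\mathcal D=Z(\|\phi\|^2-|\langle\phi,A\phi\rangle|)$ below by a constant times $\|\phi\|^2$ on each subspace.
The sums below run over the edges $\{\tau,\tau'\}$ of the path.

For $\phi$ in the first subspace, let $\psi(\tau)$ be the norm of $\phi(\cdot,\tau)$ under the uniform distribution on $G$.
Using Cauchy-Schwarz on every edge, and Lemma~\ref{lem:group}(ii) on the loop at $1$, we get
\[
\mathcal D\ge\sum(\psi(\tau)-\psi(\tau'))^2+\kappa\,\psi(1)^2.
\]
For $\phi(z,\tau)=\psi(\tau)$ in the second subspace, according to the sign of $\langle\phi,A\phi\rangle$ we have
\[
\mathcal D\ge\sum(\psi(\tau)-\psi(\tau'))^2\qquad\text{or}\qquad\mathcal D\ge\sum(\psi(\tau)+\psi(\tau'))^2+2\psi(1)^2,
\]
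and here $\min\psi\le0\le\max\psi$.
The path has only $18$ vertices, so in all three cases $\mathcal D$ is at least a universal constant times $\max_\tau\psi(\tau)^2\ge\|\phi\|^2$.
\end{proof}

We define the signs by
\[
f_i(z,\tau)=\begin{cases}\sgn(\tau)&\text{if }|\tau|\le6\text{ or }|\tau|=9,\\ -\sgn(\tau)&\text{if }|\tau|=7,\\ \sgn(\tau)\,\chi_i(z)&\text{if }|\tau|=8.\end{cases}
\]
Here $\chi_i\equiv1$ if $i\equiv1\pmod3$, and $\chi_i\equiv-1$ if $i\equiv2\pmod3$.
For $3\mid i$, the values $\chi_i(z)$ are independent uniform signs, which we fix later.
By the symmetry $\tau\mapsto-\tau$, every $f_i$ has mean zero whatever $\chi$ is.

A \emph{walk} is a possible trajectory $\omega=(\omega_1,\omega_2,\ldots)$ of the chain.
We say that it \emph{shows} $f_i(\omega_i)$ at time $i$, and write $x(\omega)$ for the vector of these signs.
A walk is \emph{reduced} if the letters of its fast steps form a reduced word.

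\begin{claim}\label{claim:run}
If a walk shows the same sign $\sigma$ at six consecutive times, then its types at those times all lie in $\{\sigma,2\sigma,\ldots,6\sigma\}$.
\end{claim}

\begin{proof}
By symmetry, take $\sigma=1$.
The types that can show $1$ form the sets $\{1,\ldots,6\}$, $\{8,9\}$ and $\{-7,-8\}$, and no edge joins two of these sets.
A walk that stays in one of the last two sets is at a hub at three times $i,i+2,i+4$.
These times cover all residues modulo $3$, so the walk shows both signs.
\end{proof}

The next claim handles walks that separate for a short time.
It holds for every choice of the random signs.

\begin{claim}\label{claim:short}
Let $1\le\ell\le L$.
Suppose that two reduced walks agree at times $t$ and $t+\ell+1$, and differ at all times in between.
Then their sign vectors are incomparable.
\end{claim}

\begin{proof}
Between the two times, the walks spell reduced words of length at most $L+1$ with the same value in $G$.
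By Lemma~\ref{lem:group}(i), the words are identical.
A letter determines its edge.
So if we identify each leaf with its hub and ignore slow steps, both walks follow the same sequence of states $v_0,\ldots,v_k$.

Let $\alpha(i)$ and $\beta(i)$ be the numbers of fast steps that the two walks make between times $t$ and $i$.
If $\alpha(i)=\beta(i)$, then the walks have also made equally many slow steps.
The parity of that number decides whether a walk is at a leaf, so the walks agree at time $i$.
Since $\alpha-\beta$ changes by at most $1$ in each step, we may therefore assume that $\alpha(i)>\beta(i)$ for $t<i\le t+\ell$.
Call the first walk the leader and the second the follower.

The first step is fast for the leader and slow for the follower, so $v_0$ has type $8\sigma$ for some sign $\sigma$.
At time $t+1$ the two types are $7\sigma$ and $9\sigma$, so the leader shows $-\sigma$ and the follower shows $\sigma$.
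We need a time at which the opposite happens.

The last step is slow for the leader and fast for the follower, so $v_k$ has type $8\sigma'$ for some sign $\sigma'$.
At time $t+\ell$ the leader shows $\sigma'$ and the follower shows $-\sigma'$.
If $\sigma'=\sigma$, we are done.

If $\sigma'=-\sigma$, then the sequence $v_0,\ldots,v_k$ passes from type $8\sigma$ to type $-8\sigma$.
It therefore has six consecutive terms $v_j,\ldots,v_{j+5}$ with types in $\{-\sigma,\ldots,-6\sigma\}$.
Take the largest such $j$.
The follower visits these terms at consecutive times $i,\ldots,i+5$, and shows $-\sigma$ at each.
If the leader also showed $-\sigma$ at all six times, then by Claim~\ref{claim:run} the terms $v_{\alpha(i)},\ldots,v_{\alpha(i)+5}$ would have types in the same set.
Since $\alpha(i)>\beta(i)=j$, this contradicts the choice of $j$.
\end{proof}

Long separations are handled by the random signs.
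A \emph{window} is a set of $L$ consecutive times.
Call a walk \emph{typical} if it is reduced and, in every window, its type $\tau$ satisfies $|\tau|\le7$ at most $9L/R$ times, $\tau>0$ at least $L/3$ times, and $\tau<0$ at least $L/3$ times.

\begin{claim}\label{claim:long}
Let $J$ be a window.
\begin{enumerate}[(a)]
\item Given the state at the time just before $J$, or at the time just after $J$, there are at most $e^{L/100}$ possible restrictions of a typical walk to $J$.
\item If typical walks $\omega$ and $\omega'$ differ at all times in $J$, then the probability over $\chi$ that $x(\omega')\le x(\omega)$ on $J$ is at most $e^{-L/70}$.
\end{enumerate}
\end{claim}

\begin{proof}
Every fast edge has an endpoint with $|\tau|\le7$, so at most $18L/R+1\le19L/R$ of the $L$ steps in (a) are fast.
The positions and letters of these steps determine the restriction.
The number of choices is at most
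\[
\sum_{k\le19L/R}\binom Lk(68D)^k\le(10DR)^{19L/R}\le e^{L/100}.
\]

For (b), cut $J$ into $L/6$ blocks of six consecutive times.
At least $L/18$ blocks contain a time at which $\omega$ has negative type.
At most $18L/R$ blocks contain a time at which one of the two walks has $|\tau|\le7$.
This leaves at least $L/20$ blocks in which $\omega$ alternates between states $(z,-8)$ and $(z,-9)$, while $\omega'$ alternates between states $(z',8\sigma)$ and $(z',9\sigma)$.

Consider such a block.
Suppose first that the walks are at their hubs at different times.
Then $\omega'$ shows $1$ at one of its three hub times.
At that time $\omega$ is at its leaf and shows $-1$, so the inequality fails.
Suppose instead that they are at their hubs at the same times.
One such time $i$ is divisible by $3$, and at that time $\omega$ shows $-\chi_i(z)$ and $\omega'$ shows $\sigma\chi_i(z')$.
The hubs are distinct, so $z\ne z'$ or $\sigma=1$.
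In either case the inequality fails with probability at least $1/4$.

Different blocks involve independent signs, and $(3/4)^{L/20}\le e^{-L/70}$.
\end{proof}

\begin{lemma}\label{lem:block}
For every $n'\in[n_0,2n_0]$, there are a choice of $\chi$ and a set $\mathcal G\subseteq\{-1,1\}^{n'}$ such that $\Pr[(X_1,\ldots,X_{n'})\notin\mathcal G]\le n_0^{-2}$, and any two comparable elements of $\mathcal G$ differ in at most $2L$ coordinates.
\end{lemma}

\begin{proof}
Consider walks with $n'$ states.
Each fast step cancels the previous letter with probability at most $1/(4D)$.
The types with $|\tau|\le7$ have stationary mass $30/Z\le7.5/R$, and the positive types have mass $1/2$.
By Claim~\ref{claim:gap} and Theorem~\ref{thm:hoeffding} with $t=1/R$, the trajectory fails to be typical with probability at most
\[
\frac{2n_0}{4D}+6n_0e^{-c_1L/R^3}\le\frac3{4n_0^2}.
\]

Call a typical walk $\omega$ \emph{good} if every typical $\omega'$ with $x(\omega')$ comparable or equal to $x(\omega)$ agrees with $\omega$ at all times in $[L+1,n'-L]$.
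Fix a typical $\omega$, and suppose that $\omega'$ shows it is not good.
Let $I$ be a maximal interval of disagreement that meets $[L+1,n'-L]$.
Then $|I|>L$.
This is clear if $I$ contains $1$ or $n'$, and otherwise it follows from Claim~\ref{claim:short}.

If $I\ne[n']$, then $I$ contains a window adjacent to a time at which the walks agree.
There are at most $2n'$ choices of this time and window, and two directions for the inequality.
By Claim~\ref{claim:long}, this case has probability at most $4n'e^{L/100-L/70}\le8n_0e^{-L/250}$ over $\chi$.

If $I=[n']$, we choose $\omega'_1$ in at most $18|G|$ ways, and apply Claim~\ref{claim:long} to the $\lfloor(n'-1)/L\rfloor\ge n_0/(2L)$ disjoint windows that follow time $1$.
They involve independent signs, so this case has probability at most $36|G|e^{-n_0/500}$.

The two bounds sum to at most $1/(4n_0^2)$.
Hence for some choice of $\chi$, the trajectory is good with probability at least $1-n_0^{-2}$.
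Take $\mathcal G=\{x(\omega):\omega\text{ is good}\}$.
\end{proof}

To pass to all large $n$, we use the standard fact that level sets of strictly increasing functions are antichains.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=\lfloor c_1/\gamma\rfloor$, which is large when $c$ is small.
Then $\|A-E_\mu\|\le\lambda$ and $n\ge n_0$.

Let $n'$ and $\mathcal G$ be as in Lemma~\ref{lem:block}, and write $|x|$ for the number of coordinates of $x$ that equal $1$.
Define
\[
\varphi(x)=\begin{cases}\max\{|x|-|y|:y\in\mathcal G,\ y\le x\}&\text{if some }y\in\mathcal G\text{ satisfies }y\le x,\\ |x|-n'-1&\text{otherwise.}\end{cases}
\]
This function is integer-valued and strictly increasing on $\{-1,1\}^{n'}$.
It satisfies $|\varphi|\le3n_0$ everywhere and $0\le\varphi\le2L$ on $\mathcal G$.
Thus $\E[\varphi(X_1,\ldots,X_{n'})^2]\le4L^2+9\le5L^2$.

Split $[n]$ into at most $n/n_0$ intervals with lengths in $[n_0,2n_0]$.
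On each interval, use the functions $f_i$ from Lemma~\ref{lem:block}, shifted in time.
Let $\Phi:\{-1,1\}^n\to\Z$ be the sum of the corresponding functions $\varphi$.
By the Markov property and the bound $\|A^d-E_\mu\|\le\lambda^d$, the $j$th and $(j+k)$th terms of $\Phi(X)$ have covariance at most $5L^2\lambda^k$.
So the variance of $\Phi(X)$ is at most
\[
s^2:=\frac{10L^2n}{\gamma n_0}.
\]
By Chebyshev's inequality, with probability at least $3/4$ the value $\Phi(X)$ is one of at most $5s$ integers.
Hence some level set $\cA$ of $\Phi$ has
\[
\Pr[X\in\cA]\ge\frac3{20s}\ge\frac{\sqrt{\gamma n_0}}{25L\sqrt n}.
\]
This set is an antichain, because $\Phi$ is strictly increasing.
Since $n_0$ is exponential in $1/\gamma$ and $L$ is polynomial in $1/\gamma$, the theorem follows.
\end{proof}

\section{A Counterexample without Reversibility}

Without reversibility, the chain does not have to bounce in place while it waits.
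It can move forward deterministically, and then even the timing of its random moves cannot be changed locally.

\begin{proof}[Proof of Theorem~\ref{thm:nonrev}(b)]
Apply Lemma~\ref{lem:group} with $D=2$ and $L=\lceil40\ln n\rceil$, so that $|G|=n^{O(1)}$.
Let $\beta=10^{-8}$.
Let $\pi$ be the distribution that gives mass $1-\beta$ to the identity and mass $\beta/4$ to each of $a_1^{\pm1},b_1^{\pm1}$.
Let $Y_1$ be uniform on $G$, and let
\[
Y_{i+1}=Y_i\,a_2\,s_i,
\]
where the steps $s_i$ are independent with law $\pi$.
The transition matrix is a permutation matrix times $(1-\beta)I+\beta B_1$, so we may take $\lambda_0=1-\beta\kappa$.
We will use that
\[
\zeta:=\Big(\sum_s\sqrt{\pi(s)}\Big)^2\le1.001.
\]

Choose $f_1,\ldots,f_n$ independently and uniformly among the mean-zero functions $G\to\{-1,1\}$.
For $z\ne z'$ we then have $\Pr[f_i(z)\le f_i(z')]\le3/4$.
For a trajectory $\omega$ with $n$ states, let $P(\omega)$ be its probability and $x(\omega)$ its sign vector.
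Call $\omega'\ne\omega$ a \emph{rival} of $\omega$ if $P(\omega')\ge P(\omega)$ and $x(\omega')$ is comparable or equal to $x(\omega)$.
The set
\[
\cA=\{x(\omega):\omega\text{ has no rival}\}
\]
is an antichain, because among two distinct trajectories with comparable signs, one is a rival of the other.

Suppose that $\omega'$ is a rival of $\omega$.
The ratio $P(\omega')/P(\omega)$ is a product of one factor for each maximal interval of disagreement, and some factor is at least $1$.
Following $\omega'$ on that interval and $\omega$ elsewhere gives a rival that differs from $\omega$ on exactly one interval.
So, averaged over the $f_i$, the probability that the trajectory has a rival is at most
\begin{equation}\label{eq:rival}
\sum_I2\Big(\frac34\Big)^{|I|}\Sigma_I,\qquad\text{where }\Sigma_I=\sum_{(\omega,\omega')}\sqrt{P(\omega)P(\omega')}.
\end{equation}
Here $I$ ranges over the nonempty intervals in $[n]$, and the sum defining $\Sigma_I$ is over the pairs that differ exactly on $I$.
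Let $\ell=|I|$.
There are three cases.

If $I=[n]$, then $\Sigma_I\le|G|\zeta^{n-1}$.

If $I$ contains exactly one of $1$ and $n$, then the pair is determined by its common part and by the $\ell$ steps of each trajectory that touch $I$.
The two steps adjacent to the common part must differ.
Hence $\Sigma_I\le(\zeta-1)\zeta^{\ell-1}$.

If $I$ contains neither $1$ nor $n$, then in the same way $\Sigma_I\le\zeta^{\ell+1}$.
In this case the trajectories spell two distinct reduced words of the form $a_2s_1a_2s_2\cdots a_2s_{\ell+1}$ with the same value in $G$.
By Lemma~\ref{lem:group}(i), $\Sigma_I=0$ unless $4(\ell+1)>L$.

Since $3\zeta/4\le4/5$, the sum in Eq.~\eqref{eq:rival} is at most
\[
2|G|\Big(\frac45\Big)^n+4(\zeta-1)\sum_{\ell\ge1}\Big(\frac45\Big)^\ell+2n\zeta\sum_{\ell>L/4-1}\Big(\frac45\Big)^\ell\le0.016+o(1).
\]
So for large $n$, some choice of $f_1,\ldots,f_n$ gives $\Pr[X\in\cA]\ge0.9$.
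\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:group}}\label{app}

We use the following result of Bourgain and Gamburd~\cite[Theorem 1]{BG08}.

\begin{theorem}\label{thm:bg}
Let $\Sigma\subseteq\SL_2(\Z)$ be a finite symmetric set that generates a group with no solvable subgroup of finite index.
Then for all large enough primes $p$, the second largest eigenvalue of the random walk on the Cayley graph of $\SL_2(\mathbb F_p)$ with respect to $\Sigma$ is at most a constant less than $1$ that depends only on $\Sigma$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Fix $a,b,u,v\in\SL_2(\Z)$ that freely generate a free group of rank $4$.
Let $k=\lceil\log_2D\rceil$, and let $w_1,\ldots,w_D$ be distinct words of length $k$ in $u$ and $v$, without inverses.
Put $a_j=w_jaw_j^{-1}$ and $b_j=w_jbw_j^{-1}$.

A nonempty reduced word in these elements has the form
\[
w_{j_1}x_1(w_{j_1}^{-1}w_{j_2})x_2(w_{j_2}^{-1}w_{j_3})\cdots x_rw_{j_r}^{-1},
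\]
where each $x_i$ is a nontrivial element of $\langle a,b\rangle$ and consecutive indices $j_i$ are distinct.
Its factors lie alternately in $\langle u,v\rangle$ and $\langle a,b\rangle$, and none is trivial, so it is not the identity in $\SL_2(\Z)$.
If the word has length at most $L$, then its matrix entries are at most $C_0^{L(2k+1)}$ in absolute value, for a universal constant $C_0$.
It therefore remains different from the identity modulo every prime $p>C_0^{L(2k+1)}+1$.
By Bertrand's postulate, there is such a prime with $p\le D^{O(L)}$ that also exceeds any given universal constant.
Let $G=\SL_2(\mathbb F_p)$, whose order $p(p^2-1)$ is even.
This proves (i).

For (ii), let $B$ be the averaging operator of $\{a^{\pm1},b^{\pm1}\}$ on $L_2(G)$.
Let $\Sigma$ be the set of products of two of these four elements, which generates a non-abelian free group.
The operator $B^2$ is a weighted average over $\Sigma$ in which every weight is at least $1/16$.
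By Theorem~\ref{thm:bg} and a comparison of Dirichlet forms, the eigenvalues of $B^2$ on mean-zero functions are at most $(1-\kappa)^2$, for a universal $\kappa\in(0,1)$.
As $B$ is self-adjoint, its norm on these functions is at most $1-\kappa$.
Each $B_j$ is conjugate to $B$ by a right translation, and so satisfies the same bound.
\end{proof}

\end{document}
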